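\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bS}{\bm{S}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\AHD}{AHD}
\DeclareMathOperator{\GHD}{GHD}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\round}{round}

\title{Liouville's theorem and list replicable communication}
\author{Claude}
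\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A communication protocol is list replicable if, on every input, it almost always returns an answer from a short list of valid answers. We prove that for estimating $k$ Hamming distances with constant communication, the optimal list size is
\[
\LR(\AHD^k_\epsilon)=k+1\qquad\text{for every relative accuracy }\epsilon\in(0,1/2).
\]
With lists of size $k$, the cost on $n$-bit strings is $\Omega(n^{1/6})$ for one-way protocols and $\Omega(\log n)$ in general. Super-constant lower bounds were previously known only for $k=1$, the pseudo-deterministic case. We obtain the following consequences.
\begin{itemize}
\item List size gives a strict infinite hierarchy inside constant-cost randomized communication.
\item For approximation problems that depend only on a vector of Hamming distances, the optimal list size is a topological invariant of the problem.
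\item The optimal list size for estimating an $a\times b$ contingency table is $(a-1)(b-1)+1$.
\item Counting the distinct elements of $k$ interleaved streams takes logarithmic space with lists of size $k+1$, and polynomial space with lists of size $k$.
\end{itemize}
The lower bound extracts a continuous map from an arbitrary cheap protocol. To build this map, we use Hamiltonian flows to place a large $k$-dimensional cube very close to any set whose Gaussian measure is not too small.
\end{abstract}

\tableofcontents

\section{Introduction}

Two players with shared randomness can estimate the relative Hamming distance between their $n$-bit strings by comparing a constant number of coordinates. This solves the Gap Hamming Distance problem, which is large-margin classification on the Boolean cube. Blondal, H.~Hatami, P.~Hatami, Lalov, and Tretiak~\cite{BHHLT} proved that the list replicability number of large-margin half-spaces grows with the dimension. They deduced that a \emph{pseudo-deterministic} protocol~\cite{GG}, which must have one canonical answer on each input, needs $\Omega(\log\log n)$ bits for this task.

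That bound has since been much improved. Polynomial bounds for related partial functions were proved in~\cite{GHRSSY,Watson}. For Gap Hamming Distance itself, Dahiya et al.~\cite{Dahiya} proved a bound of $\Omega(n^{2/3})$, and Chen, Chakraborty, Pavan, and Vinodchandran~\cite{CCPV} proved the optimal bound of $\Omega(n)$ for one-way protocols.

All of this hardness disappears once a protocol may choose between \emph{two} canonical answers. This suggests asking of protocols what~\cite{BHHLT} asks of learners.
\begin{quote}
\emph{How long must the list of a constant-cost protocol be? Do two answers still suffice when there are several distances to estimate, or does each further answer add power?}
\end{quote}

For algorithms that see independent samples, the corresponding question is settled. Estimating the biases of $k$ coins is possible with lists of size $k+1$~\cite{Goldreich,DPVV} and impossible with lists of size $k$~\cite{DPVV}; see also~\cite{CBPV}. The lower bound is topological, like those of~\cite{CMY,BHHLT}, and it applies because output probabilities are continuous in the unknown distribution.

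A protocol has no such continuity. It may, for instance, use a parity of Alice's string to decide how to round. Averaging over inputs at a given distance restores continuity, but it also merges their lists. The pseudo-deterministic lower bounds avoid this difficulty by working with the total function that the protocol computes. With two or more answers there is no such function, since the probabilities of the answers can vary freely. The list lower bounds of~\cite{GGMW} for finding a duplicate in a stream decay gradually with the list size, and do not separate consecutive sizes.

Our main result is that the optimal list size for $k$ distances is exactly $k+1$. To our knowledge, this is the first separation in communication complexity between list sizes $k$ and $k+1$ for any $k\ge2$. It follows from a general principle: every cheap protocol behaves continuously on \emph{some} family of inputs that approximately realizes all distance vectors. The contribution concerns $k\ge2$. For $k=1$ our bounds on the cost are weaker than those of~\cite{Dahiya,CCPV}, and we do not expect them to be tight for any $k$.

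\subsection{Preliminaries}

Random variables are written in boldface. We write $|\cdot|$ for the Euclidean norm, $\TV$ for total variation distance, and $\gamma$ for the standard Gaussian measure in any dimension. We use the standard tail bound
\begin{equation}\label{eq:tail}
\gamma\{g\in\R^m:|g|>\sqrt m+s\}\le e^{-s^2/2}\qquad(s\ge0).
\end{equation}
The function $\sgn$ acts on each coordinate, with $\sgn(0)=1$.

\paragraph{Protocols.}
All protocols use a public random seed $\br$, and their cost is the worst-case number of bits sent. Bob produces the output from the seed, the transcript, and his input. In a \emph{one-way} protocol of cost $c$, the transcript is a single message $s_r(x)\in\{0,1\}^c$ from Alice.

An arbitrary protocol of cost $c$ has the same output distribution as a one-way protocol of cost $2^c$: Alice sends the bit that she would send at each of her nodes in the protocol tree. We write $P_z(x,y)$ for the probability of the output $z$ on input $(x,y)$, and $P(x,y)$ for the vector of these probabilities.

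\paragraph{List replicability.}
The following notions are the communication versions of those in~\cite{CMY,DPVV}. Goldreich~\cite{Goldreich} calls list replicable algorithms \emph{multi-pseudodeterministic}.

\begin{definition}
A protocol for a search problem is \emph{$(L,\delta)$-list replicable} if every input has a set of at most $L$ valid outputs whose total probability is at least $1-\delta$. It is \emph{$\rho$-stable} if every input has a valid output of probability at least $\rho$.

The \emph{list replicability number} $\LR(\cR)$ of a search problem $\cR$ is the least $L$ such that, for every $\delta>0$, the problem has $(L,\delta)$-list replicable protocols whose cost is bounded independently of the input length.
\end{definition}

An $(L,\delta)$-list replicable protocol is $\frac{1-\delta}{L}$-stable, and
\begin{equation}\label{eq:stable}
\delta<\frac1{L+1}\quad\Longrightarrow\quad\frac{1-\delta}{L}>\frac1{L+1}.
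\end{equation}

\paragraph{Several Hamming distances.}
Alice receives $x=(x_1,\dots,x_k)$ and Bob receives $y=(y_1,\dots,y_k)$, where $x_i,y_i\in\{\pm1\}^n$. We put $N=kn$, and split vectors in $\R^N$ into $k$ blocks in the same way. The \emph{distance vector} $\Delta=\Delta(x,y)\in[0,1]^k$ has entries $\Delta_i=d_H(x_i,y_i)/n$. For $\epsilon\in(0,1/2)$ we consider two problems.
\begin{itemize}
\item In $\AHD^k_\epsilon$, the valid outputs are the vectors $z\in\R^k$ with $\|z-\Delta\|_\infty<\epsilon$.
\item In $\GHD^k_\epsilon$, the outputs are $0,1,\dots,k$. The output $i\ge1$ is valid if $\Delta_i>\frac12-\epsilon$, and the output $0$ is valid if $\Delta_i<\frac12+\epsilon$ for all $i$.
\end{itemize}
In the second problem, the players either name a pair that is not close or declare that no pair is far. For $k=1$, this is Gap Hamming Distance with margin $2\epsilon$.

A valid output $z$ of $\AHD^k_\epsilon$ determines one of $\GHD^k_\epsilon$: take the first $i$ with $z_i>1/2$, or $0$ if there is none. This reduction preserves cost, list replicability, and stability.

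\section{Main theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $k\ge1$ and $\epsilon\in(0,1/2)$, and let $\cR$ be $\AHD^k_\epsilon$ or $\GHD^k_\epsilon$.
\begin{enumerate}
\item For every fixed $\rho>\frac1{k+1}$, every $\rho$-stable protocol for $\cR$ has cost at least $\frac16\log_2n-O(1)$, and cost $\Omega(n^{1/6})$ if it is one-way. In particular, these bounds hold for $(k,\delta)$-list replicable protocols for every fixed $\delta<\frac1{k+1}$.
\item For every $\delta\in(0,1)$, there is a one-way $(k+1,\delta)$-list replicable protocol for $\cR$ of cost $O(k^3/(\epsilon\delta)^2)$.
\end{enumerate}
Hence $\LR(\cR)=k+1$.
\end{theorem}

By the second part, every $\rho<\frac1{k+1}$ is attainable at constant cost, so the threshold in the first part is sharp. The second part is a routine application of known rounding ideas~\cite{Goldreich,DPVV}. The first part comes from the following theorem, which makes no assumption about what the protocol computes.

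\begin{theorem}[Continuity theorem]\label{thm:cont}
There is an absolute constant $C$ with the following property. Let $k,c\ge1$, $\eta\in(0,1)$, and $n\ge Ck^9c^6\eta^{-30}$. For every one-way protocol of cost $c$ with a finite output set $\cZ$, there are an input $y$ and a continuous map $F$ from $[0,1]^k$ to the probability vectors on $\cZ$ such that every $t\in[0,1]^k$ has an input $x$ with
\[
\|\Delta(x,y)-t\|_\infty\le\eta\qquad\text{and}\qquad\|P(x,y)-F(t)\|_\infty\le\eta.
\]
\end{theorem}

To prove it, we let Alice's input be a noisy copy of a Gaussian vector $w$, and condition on the messages that she sends under a few fixed seeds. For all $w$ in some set $G$, the vector $P(x,y)$ is then concentrated around its mean, whatever $y$ is. This step adapts the pinning argument of Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}.

The mean is continuous in $w$. However, all we know about $G$ is an exponentially small lower bound on its measure, and we must move $w$ through distances of order $\sqrt n$, in $k$ independent directions, while staying very close to $G$. The main new step does this by treating $w$ as a particle in a potential well around $G$. Liouville's theorem bounds the probability that the particle is outside the well at a given time. This bound is strong enough to control all times at once, even though the motion may be chaotic.

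\subsection{Applications}

\paragraph{A hierarchy.}
The separation in~\cite{BHHLT} is the case $k=1$ of the following statement, which is Theorem~\ref{thm:main} for $\GHD^k_\epsilon$.

\begin{corollary}
For every $k\ge1$, some search problem with $k+1$ possible outputs has constant-cost protocols with arbitrarily small error, but needs $\Omega(\log n)$ bits with lists of size $k$ and any fixed error below $\frac1{k+1}$.
\end{corollary}

Thus a constant-cost protocol for this problem cannot improve on the trivial list of all outputs.

\paragraph{General distance problems.}
Let $(C_z)_{z\in\cZ}$ be a finite cover of $[0,1]^k$, and let $C_z^\epsilon$ be the open $\epsilon$-neighbourhood of $C_z$ in the cube, in the $\ell_\infty$ metric. Let $\cR_\epsilon$ be the problem of finding $z$ with $\Delta(x,y)\in C_z^\epsilon$. Let $\ell(\epsilon)$ be the least $L$ for which the cube has a cover by open sets $V_z\subseteq C_z^\epsilon$ with no point in more than $L$ of them.

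\begin{theorem}
For all but finitely many $\epsilon>0$, we have $\LR(\cR_\epsilon)=\ell(\epsilon)$.
\end{theorem}
\begin{proof}
For the upper bound, take a continuous partition of unity $(\phi_z)$ subordinate to an optimal cover $(V_z)$. The players estimate $\Delta$ by a vector $\bm t$ from a constant number of sampled coordinates, and Bob outputs $z$ with probability $\phi_z(\bm t)$. By uniform continuity, enough samples ensure $\E\|\phi(\bm t)-\phi(\Delta)\|_1\le\delta$. The support of $\phi(\Delta)$ is then the required list.

For the lower bound, note that $\ell$ is non-increasing with values in $\{1,\dots,|\cZ|\}$. So, apart from finitely many $\epsilon$, we have $\ell(\epsilon+\eta)=\ell(\epsilon)$ for all small $\eta>0$. Let $L=\LR(\cR_\epsilon)$. By \eqref{eq:stable}, there are constant-cost one-way $\rho$-stable protocols for some $\rho>\frac1{L+1}$. Apply Theorem~\ref{thm:cont} with $n$ large and a small $\eta<\rho-\frac1{L+1}$. The open sets
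\[
V_z=\{t\in C_z^{\epsilon+\eta}:F_z(t)>\tfrac1{L+1}\}
\]
cover the cube, and no point lies in $L+1$ of them. Hence $L\ge\ell(\epsilon+\eta)=\ell(\epsilon)$.
\end{proof}

\paragraph{Contingency tables.}
Let $a,b\ge2$. Suppose that Alice holds a string in $[a]^m$ and Bob holds a string in $[b]^m$. Their \emph{contingency table} records, for each $(i,j)$, the fraction of positions at which Alice has $i$ and Bob has $j$. Its list replicability number is one more than its number of degrees of freedom given the row and column sums.

\begin{corollary}
Let $k=(a-1)(b-1)$ and $0<\epsilon<\frac1{4k}$. Estimating every entry of the table with error less than $\epsilon$ has list replicability number $k+1$.
\end{corollary}
\begin{proof}
For the upper bound, Alice sends her symbol frequencies to a sufficiently fine constant precision. The players estimate the $k$ entries with $i<a$ and $j<b$ by sampling. Bob rounds these using Lemma~\ref{lem:round} with a small step, and recovers the other entries from the row and column sums.

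For the lower bound, let $n=\lfloor m/(2k)\rfloor$, and index $k$ pairs of $n$-bit strings by $(i,j)\in[a-1]\times[b-1]$. Alice encodes her string $x_{ij}$ as $(x_{ij},-x_{ij})$, writing $i$ for $+1$ and $a$ for $-1$. Bob does the same with $j$ and $b$. They concatenate the encodings and pad with $a$ and $b$ respectively. The $(i,j)$ entry of the table is $(1-\Delta_{ij})n/m$. Thus they learn each $\Delta_{ij}$ with error less than $\epsilon m/n$, which tends to $2k\epsilon<1/2$. Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Streaming.}
Pseudo-deterministic estimation of the number of distinct elements in a stream needs linear space~\cite{CCPV}. The next corollary locates the threshold between logarithmic and polynomial space for any number of streams.

\begin{corollary}
Fix $k\ge1$ and $0<\delta<\frac1{k+1}$. Consider estimating, in one pass and with relative error $1/4$, the number of distinct elements in each of $k$ interleaved streams over a universe of size $2n$. There is a $(k+1,\delta)$-list replicable algorithm that uses space $O(\log n)$, while every $(k,\delta)$-list replicable algorithm uses space $\Omega(n^{1/6})$.
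\end{corollary}
\begin{proof}
Each count can be estimated with any constant relative error and any constant confidence in space $O(\log n)$~\cite{KNW}. Report $0$ for the empty streams. For the others, apply Lemma~\ref{lem:round} with step $0.2$ to the natural logarithms of the estimates, drawing the shift from a fine finite grid.

For the lower bound, Alice inserts the elements $(j,(x_i)_j)$, $j\in[n]$, into the $i$th stream and sends the memory to Bob, who inserts the elements $(j,(y_i)_j)$. The $i$th count is $(1+\Delta_i)n$. An estimate above $11n/8$ implies $\Delta_i>0.1$, and any other estimate implies $\Delta_i<0.9$. This gives a one-way $(k,\delta)$-list replicable protocol for $\GHD^k_{0.4}$.
\end{proof}

\subsection{Concluding remarks and open problems}

Theorem~\ref{thm:main} determines the optimal list size, but not the cost of going below it.
\begin{enumerate}
\item Does $\AHD^2_\epsilon$ need $n^{\Omega(1)}$ bits of two-way communication with lists of size two? Our proof handles interaction only through the exponential simulation by one-way protocols.
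\item Is the one-way cost of $\AHD^k_\epsilon$ with lists of size $k$ linear in $n$ for every $k$, as it is for $k=1$?
\item Does Theorem~\ref{thm:cont} hold for two-way protocols of polylogarithmic cost?
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

We assume Theorem~\ref{thm:cont} here and prove it in Section~\ref{sec:cont}.

\subsection{The lower bound}

We use the following classical equivalent of Brouwer's fixed point theorem.

\begin{theorem}[Poincar\'e--Miranda; see~\cite{Kulpa}]\label{thm:PM}
Let $f:[0,1]^k\to\R^k$ be continuous. Suppose that, for every $i$, we have $f_i(t)\le0$ when $t_i=0$ and $f_i(t)\ge0$ when $t_i=1$. Then $f$ has a zero.
\end{theorem}

It suffices to treat one-way protocols for $\GHD^k_\epsilon$. Consider a $\rho$-stable one of cost $c\ge1$, and set
\[
\eta=\tfrac12\min\left\{\rho-\tfrac1{k+1},\ \tfrac12-\epsilon\right\}.
\]
Suppose for contradiction that $n\ge Ck^9c^6\eta^{-30}$, and let $F$ be given by Theorem~\ref{thm:cont}. Define relatively open subsets of the cube by
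\begin{align*}
U_0&=\{t:F_0(t)>\tfrac1{k+1}\text{ and }t_i<1\text{ for all }i\},\\
U_i&=\{t:F_i(t)>\tfrac1{k+1}\text{ and }t_i>0\}\qquad(1\le i\le k).
\end{align*}

\begin{claim}
The sets $U_0,\dots,U_k$ cover $[0,1]^k$.
\end{claim}
\begin{proof}
Given $t$, take the input $(x,y)$ from Theorem~\ref{thm:cont} and a valid output $z$ with $P_z(x,y)\ge\rho$. Then $F_z(t)\ge\rho-\eta>\frac1{k+1}$. If $z\ge1$, validity gives $t_z>\frac12-\epsilon-\eta>0$. If $z=0$, it gives $t_i<\frac12+\epsilon+\eta<1$ for all $i$. In both cases $t\in U_z$.
\end{proof}

Let $\phi_0,\dots,\phi_k$ be a continuous partition of unity subordinate to this cover. On the face $t_i=0$ we have $\phi_i=0$, and on the face $t_i=1$ we have $\phi_0=0$. Theorem~\ref{thm:PM}, applied to $f_i=\phi_i-\phi_0$, gives a point $t$ with $\phi_0(t)=\dots=\phi_k(t)$. These numbers sum to one, so they are positive and $t$ lies in every $U_z$. But then $\sum_zF_z(t)>1$, a contradiction.

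Therefore $c>(n\eta^{30}/(Ck^9))^{1/6}=\Omega(n^{1/6})$. For a general protocol, the same bound holds for $2^c$. The statement about lists follows from \eqref{eq:stable}.\qed

\subsection{The upper bound}

\begin{lemma}\label{lem:round}
Fix a step $\lambda>0$. For a shift $\alpha\in[0,1)$ and $t\in\R^k$, let $\round_\alpha(t)$ have coordinates $\lambda\lfloor t_i/\lambda+\alpha\rfloor$. Then:
\begin{enumerate}
\item $\|\round_\alpha(t)-t\|_\infty<\lambda$;
\item for fixed $t$, the vector $\round_\alpha(t)$ takes at most $k+1$ values as $\alpha$ varies;
\item for uniform $\bm\alpha$, we have $\Pr[\round_{\bm\alpha}(t)\ne\round_{\bm\alpha}(t')]\le\|t-t'\|_1/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is immediate. As $\alpha$ increases, each coordinate changes at most once, which gives the second. The third follows from $\Pr[\lfloor a+\bm\alpha\rfloor\ne\lfloor b+\bm\alpha\rfloor]\le|a-b|$ and a union bound.
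\end{proof}

It suffices to treat $\AHD^k_\epsilon$. Alice sends $m=\lceil(k/(2\epsilon\delta))^2\rceil$ independently sampled coordinates from each block. Bob computes the vector $\bm t$ of empirical distances, which satisfies $\E\|\bm t-\Delta\|_1\le k/(2\sqrt m)\le\epsilon\delta$. He outputs $\round_{\bm\alpha}(\bm t)$ with step $\epsilon$. With probability at least $1-\delta$, this equals $\round_{\bm\alpha}(\Delta)$, which is one of at most $k+1$ valid outputs determined by the input.\qed

\section{Continuity of cheap protocols}\label{sec:cont}

Fix a one-way protocol of cost $c$. For a distribution $\nu$ on Alice's inputs, let $\bx,\bx'\sim\nu$ be independent, and define
\[
\dep(\nu)=\E_{\br,\br'}\,\TV\Big(\big(s_{\br}(\bx),s_{\br'}(\bx)\big),\ \big(s_{\br}(\bx),s_{\br'}(\bx')\big)\Big).
\]
Here $\br,\br'$ are independent seeds, and the distance is between the laws of the two pairs for fixed seeds. The quantity $\dep(\nu)$ does not involve Bob's input, and for every $y$ it satisfies
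\begin{equation}\label{eq:var}
\E_{\bx\sim\nu}\big|P(\bx,y)-\E P(\bx,y)\big|^2\le\dep(\nu).
\end{equation}
Indeed, the left side equals $\E|P(\bx,y)|^2-|\E P(\bx,y)|^2$. The first term is the probability that two independent runs on $(\bx,y)$ give the same output. The second is the probability that independent runs on $(\bx,y)$ and $(\bx',y)$ do. For fixed seeds and fixed $y$, agreement is determined by the two messages.

\subsection{Pinning Alice's messages}

Fix $\sigma>0$, and let $\bg$ be a standard Gaussian vector in $\R^N$. For $w\in\R^N$ and nonempty $A\subseteq\{\pm1\}^N$, put
\[
q_w(A)=\Pr[\sgn(w+\sigma\bg)\in A],
\]
and let $\nu_w^A$ be the law of $\sgn(w+\sigma\bg)$ conditioned on this event. We have $q_w(A)>0$, and both $q_w(A)$ and $\nu^A_w$ are continuous in $w$.

\begin{lemma}\label{lem:pin}
Let $\theta\in(0,1)$ and $M=4c^2/\theta^2$. There are a nonempty set $A\subseteq\{\pm1\}^N$ and a closed set $G\subseteq\R^N$ with $\gamma(G)\ge e^{-M}$ such that every $w\in G$ satisfies
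\[
q_w(A)\ge e^{-M}\qquad\text{and}\qquad\dep(\nu_w^A)\le\theta.
\]
\end{lemma}
\begin{proof}
Let $\bw$ be a standard Gaussian vector and $\br_1,\br_2,\dots$ be seeds, all independent of each other and of $\bg$. Put $\bx=\sgn(\bw+\sigma\bg)$ and $\bS_j=s_{\br_j}(\bx)$. Measuring entropy in nats, define
\[
H_j=H(\bS_{j+1}\mid\bw,\br_1,\dots,\br_{j+1},\bS_1,\dots,\bS_j)\in[0,c].
\]
Since the seeds are independent and identically distributed,
\[
H_j-H_{j+1}=I(\bS_{j+1};\bS_{j+2}\mid\bw,\br_1,\dots,\br_{j+2},\bS_1,\dots,\bS_j).
\]
Summing over $0\le j<\lceil2c/\theta^2\rceil$, we find $j\le2c/\theta^2$ for which this information is at most $\theta^2/2$.

The functions $s_{\br_1},\dots,s_{\br_j}$ partition $\{\pm1\}^N$ into at most $2^{cj}$ cells. Let $\bm A$ be the cell containing $\bx$. Under the conditioning in the last display, $\bx$ has law $\nu_{\bw}^{\bm A}$. The inequalities of Pinsker and Jensen therefore give
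\[
\E\dep(\nu_{\bw}^{\bm A})\le\sqrt{(H_j-H_{j+1})/2}\le\theta/2.
\]
Fix values of the first $j$ seeds for which this bound holds. By Markov's inequality, $\dep(\nu_{\bw}^{\bm A})\le\theta$ with probability at least $1/2$. Hence some cell $A$ satisfies
\[
\E_{\bw}\Big[q_{\bw}(A)\cdot\mathbf 1\{\dep(\nu_{\bw}^A)\le\theta\}\Big]\ge2^{-cj-1}.
\]
Let $G=\{w:q_w(A)\ge2^{-cj-2}\text{ and }\dep(\nu_w^A)\le\theta\}$. This set is closed. Its complement contributes at most $2^{-cj-2}$ to the expectation, so $\gamma(G)\ge2^{-cj-2}$. Finally, $cj+2\le M$.
\end{proof}

The next lemma says how far we may stray from $G$.

\begin{lemma}\label{lem:shift}
If $M\ge1$ and $q_w(A)\ge e^{-M}$, then $\TV(\nu_w^A,\nu_{w+h}^A)\le9\sqrt M\,|h|/\sigma$ for every $h\in\R^N$.
\end{lemma}
\begin{proof}
Put $b=\sqrt M|h|/\sigma$. We may assume that $0<b\le1$. Let $\bm\xi=\langle h,\bg\rangle/|h|$, and let $\E_A$ denote expectation conditioned on $\sgn(w+\sigma\bg)\in A$. Then
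\[
\E_Ae^{\sqrt M|\bm\xi|}\le e^M\cdot2e^{M/2}\le10^M,
\]
so Jensen's inequality gives $\E_Ae^{|\bm\xi|/\sqrt M}\le10$.

Replacing $w$ by $w+h$ reweights the conditional law of $w+\sigma\bg$ by $\bm f/\E_A\bm f$, where $\bm f=e^{b\bm\xi/\sqrt M}$. By convexity, $|\bm f-1|\le b(e^{|\bm\xi|/\sqrt M}-1)$, and hence $\E_A|\bm f-1|\le9b$. The total variation distance is therefore at most
\[
\tfrac12\E_A\left|\frac{\bm f}{\E_A\bm f}-1\right|\le\tfrac12\big(|1-\E_A\bm f|+\E_A|\bm f-1|\big)\le9b.\qedhere
\]
\end{proof}

\subsection{A large cube near any set of moderate measure}

For $u,v\in\R^N$, the vectors with blocks $u_i\cos\tau_i+v_i\sin\tau_i$, where $\tau\in[0,\pi]^k$, form a curved $k$-dimensional cube. For typical Gaussian $u,v$, its sides have length of order $\sqrt n$. We show that one such cube can be bent slightly so that all of it lies very close to $G$.

\begin{lemma}[Cube lemma]\label{lem:cube}
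Let $R\ge\sqrt{\ln(3N)}$. Let $G\subseteq\R^N$ be closed with $\gamma(G)\ge e^{-R^2}$, and let $E\subseteq\R^N\times\R^N$ be measurable with $\gamma(E)\le e^{-R^2}/10$. There are $(u,v)\notin E$ and a continuous map $W:[0,\pi]^k\to\R^N$ such that, for all $\tau$ and $i$,
\begin{align}
\dist(W(\tau),G)&\le2/R,\label{eq:near}\\
|W_i(\tau)-u_i\cos\tau_i-v_i\sin\tau_i|&\le2400\,k^4R^3.\label{eq:drift}
\end{align}
\end{lemma}

The proof uses the invariance of a Gibbs measure under Hamiltonian flow, the fact behind Hamiltonian Monte Carlo~\cite{DKPR}. With a well of depth $B$, the probability of being outside it decays like $e^{-B}$. Because the dynamics are of second order, trajectories separate at an exponential rate proportional only to $\sqrt B$. For large $B$, this leaves room for a union bound over a fine grid of times.

\begin{proof}
Note that $R\ge1$. Set
\[
B=400k^4R^2,\qquad\Lambda=4R\sqrt B=80k^2R^2.
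\]
We first build the well, using the regularization of Lasry and Lions~\cite{LL}.

\begin{claim}
There is a smooth $\Psi:\R^N\to[0,B]$ such that $\Psi\le1$ on $G$, $\Psi(w)\ge B-1$ whenever $\dist(w,G)\ge1/R$, $|\nabla\Psi|\le3BR$, and $\nabla\Psi$ is $12BR^2$-Lipschitz.
\end{claim}
\begin{proof}
Put $\chi(z)=\min\{R^2\dist(z,G)^2,1\}$ and
\[
\psi(w)=\max_{z\in\R^N}\big(\chi(z)-2R^2|z-w|^2\big).
\]
Then $0\le\chi\le\psi\le1$, so $\psi(w)=1$ if $\dist(w,G)\ge1/R$. If $w\in G$, then $\chi(z)\le R^2|z-w|^2$ for all $z$, so $\psi(w)=0$.

The function
\[
R^2|z|^2-\chi(z)=\max\Big\{\sup_{a\in G}R^2\big(2\langle z,a\rangle-|a|^2\big),\ R^2|z|^2-1\Big\}
\]
is convex. Hence $f(z)=2R^2|z|^2-\chi(z)$ is $2R^2$-strongly convex. Its convex conjugate $f^*$ is therefore differentiable, and $\nabla f^*$ is $1/(2R^2)$-Lipschitz. We have $\psi(w)=f^*(4R^2w)-2R^2|w|^2$, so
\[
\nabla\psi(w)=4R^2(z(w)-w),
\]
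where $z(w)=\nabla f^*(4R^2w)$ is the maximizer in the definition of $\psi$. Since $z(w)$ is $2$-Lipschitz, $\nabla\psi$ is $12R^2$-Lipschitz. Since $\psi\ge0$, we have $2R^2|z(w)-w|^2\le1$, and so $|\nabla\psi|\le3R$.

Let $\Psi$ be the convolution of $B\psi$ with a smooth probability density supported in the ball of radius $1/(3BR)$ about the origin. This changes values by at most $1$ and preserves both bounds on the gradient.
\end{proof}

\paragraph{The invariant measure.}
Let $\mathcal H(u,v)=\frac12|u|^2+\frac12|v|^2+\Psi(u)$, and let $\mu$ be the probability measure on $\R^N\times\R^N$ with density proportional to $e^{-\mathcal H}$. Since $\int e^{-\Psi}\,d\gamma\ge e^{-1}\gamma(G)\ge e^{-R^2-1}$, we have
\begin{equation}\label{eq:mu}
\mu\le e^{R^2+1}\gamma\qquad\text{and}\qquad\mu\{(u,v):\dist(u,G)\ge1/R\}\le e^{R^2+2-B}.
\end{equation}

\paragraph{The flows.}
For $i\in[k]$, let $X_i$ be the vector field given by
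\[
\dot u_i=v_i,\qquad\dot v_i=-u_i-\nabla_i\Psi(u),\qquad\dot u_j=\dot v_j=0\quad(j\ne i),
\]
where $\nabla_i$ is the gradient in the $i$th block. It is smooth and globally Lipschitz, so it generates a flow $\Phi^i_s$ defined for all times $s$. It has divergence zero, so the flow preserves Lebesgue measure by Liouville's theorem. The derivative of $\mathcal H$ along $X_i$ is also zero. Thus every $\Phi^i_s$ preserves $\mu$.

Given a starting point $(u,v)$, let $W(\tau)\in\R^N$ be the position, that is, the first component, of
\[
\Phi^k_{\tau_k}\circ\dots\circ\Phi^1_{\tau_1}(u,v).
\]
This is continuous in $\tau$. Block $i$ moves only during the $i$th flow, where it is a harmonic oscillator that starts at $(u_i,v_i)$ and is subject to an external force $b_i(s)$ of norm at most $3BR$. Hence
\[
W_i(\tau)=u_i\cos\tau_i+v_i\sin\tau_i+\int_0^{\tau_i}\sin(\tau_i-s)\,b_i(s)\,ds.
\]
The integral has norm at most $6BR=2400k^4R^3$. This proves \eqref{eq:drift} for every starting point.

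\paragraph{Sensitivity to the times.}
Use the norm $\|(u,v)\|_*=(\Lambda^2|u|^2+|v|^2)^{1/2}$. Since $1+12BR^2\le\Lambda^2$,
\[
\|X_i(u,v)-X_i(u',v')\|_*^2\le\Lambda^2|v-v'|^2+\Lambda^4|u-u'|^2=\Lambda^2\|(u,v)-(u',v')\|_*^2.
\]
By Gr\"onwall's inequality, $\Phi^i_s$ is $e^{\pi\Lambda}$-Lipschitz in this norm for $s\in[0,\pi]$.

Call a starting point \emph{bounded} if $|(u,v)|\le\sqrt{2N}+4R$. By conservation of $\mathcal H$, all points reached from it have Euclidean norm at most $\sqrt{2N}+4R+\sqrt{2B}\le2\sqrt{NB}$. At such points,
\[
\|X_i\|_*\le(\Lambda+1)\cdot2\sqrt{NB}+3BR\le5\Lambda\sqrt{NB}.
\]
Changing $\tau_i$ by $s$ therefore moves the point reached after the $i$th flow by at most $5\Lambda\sqrt{NB}\,|s|$ in $\|\cdot\|_*$. The later flows multiply this by at most $e^{\pi k\Lambda}$, and passing to the position divides it by at least $\Lambda$. So, for bounded starting points,
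\begin{equation}\label{eq:lip}
|W(\tau)-W(\tau')|\le D\,\|\tau-\tau'\|_1,\qquad\text{where }D=5\sqrt{NB}\,e^{\pi k\Lambda}.
\end{equation}

\paragraph{The union bound.}
Choose a grid $T\subseteq[0,\pi]^k$ with at most $(4kRD)^k$ points such that every $\tau$ is within $\ell_1$ distance $1/(RD)$ of $T$. Using $\ln N\le R^2$, we get
\[
\ln|T|\le k\ln\big(400k^3R^2\sqrt N\big)+80\pi k^4R^2\le270k^4R^2.
\]
Draw the starting point from $\mu$. For each fixed $\tau$, the composed flow preserves $\mu$. By \eqref{eq:mu}, the probability that $\dist(W(\tau),G)\ge1/R$ for some $\tau\in T$ is at most
\[
\exp\big(270k^4R^2+R^2+2-400k^4R^2\big)<0.01.
\]
By \eqref{eq:mu} and \eqref{eq:tail}, the starting point fails to be bounded with probability at most $e^{1-7R^2}<0.01$, and it lies in $E$ with probability at most $e/10$. Some starting point therefore avoids all three events. For this point, \eqref{eq:lip} gives \eqref{eq:near} for every $\tau$.
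\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

\paragraph{Parameters.}
Set
\[
\beta=\frac\eta4,\quad\sigma=\frac{\beta^{3/2}}3,\quad\theta=\frac{\eta^2}{16},\quad M=\frac{4c^2}{\theta^2},\quad R=\max\left\{\frac{36\sqrt M}{\sigma\eta},\ \sqrt{\ln(3N)}\right\}.
\]
Then $k^8R^6/\sigma^2=O\big(k^8c^6\eta^{-30}+k^8\eta^{-3}\ln^3(3kn)\big)$. So, if $C$ is large enough, the assumption $n\ge Ck^9c^6\eta^{-30}$ gives
\begin{equation}\label{eq:room}
2400k^4R^3+2\le\sigma\sqrt n.
\end{equation}
We also record that
\begin{equation}\label{eq:sizes}
\max\{M,\ln(3kn)\}\le R^2\le n^{1/3},\qquad\eta^2\ge n^{-1/15},\qquad n\ge C.
\end{equation}

\paragraph{Typical starting points.}
Call $(u,v)$ \emph{typical} if, for every $i\in[k]$ and $s\in[0,\pi]$, the vector $m=u_i\cos s+v_i\sin s$ has the following two properties.
\begin{enumerate}
\item[(a)] The fraction of coordinates at which $\sgn(m)$ and $\sgn(u_i)$ differ is within $\beta$ of $s/\pi$.
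\item[(b)] At most $2\beta n$ coordinates of $m$ lie in $[-\beta,\beta]$.
\end{enumerate}
Under $\gamma$, the coordinates of $(u_i,v_i)$ form $n$ independent standard Gaussian points in the plane. Property (a) counts the points in a double wedge of measure $s/\pi$, and (b) counts those in a strip of measure at most $\beta$. Double wedges and strips form a class whose VC dimension is an absolute constant $d$. By the Vapnik--Chervonenkis inequality~\cite[Theorem 12.5]{DGL}, all empirical frequencies in such a class are within $\beta$ of their probabilities, except with probability at most $8(n+1)^de^{-\beta^2n/32}$. Thus, by \eqref{eq:sizes} and for large $C$, the set $E$ of atypical pairs satisfies
\[
\gamma(E)\le8k(n+1)^de^{-\beta^2n/32}\le e^{-R^2}/10.
\]

\paragraph{The map $F$.}
Take $A$ and $G$ from Lemma~\ref{lem:pin}. Since $\gamma(G)\ge e^{-M}\ge e^{-R^2}$, Lemma~\ref{lem:cube} gives a typical pair $(u,v)$ and a map $W$. Define
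\[
y=\sgn(u),\qquad F(t)=\E_{\bx\sim\nu^A_{W(\pi t)}}P(\bx,y).
\]
The map $F$ is continuous, and its values are probability vectors.

Fix $t\in[0,1]^k$. By \eqref{eq:near}, there is $w\in G$ with $|w-W(\pi t)|\le2/R$. Let $p=\E_{\bx\sim\nu_w^A}P(\bx,y)$. Lemma~\ref{lem:shift} gives
\[
\|F(t)-p\|_\infty\le\frac{18\sqrt M}{\sigma R}\le\frac\eta2.
\]
Draw $\bg$ conditioned on $\bx=\sgn(w+\sigma\bg)$ lying in $A$. By \eqref{eq:var} and Markov's inequality, $|P(\bx,y)-p|>\eta/2$ with probability at most $4\theta/\eta^2=1/4$. By \eqref{eq:tail}, the bound $q_w(A)\ge e^{-M}$, and \eqref{eq:sizes}, some block has $|\bg_i|>2\sqrt n$ with probability at most $ke^{M-n/2}\le1/4$. Fix an outcome $g$ for which neither event occurs, and let $x=\sgn(w+\sigma g)$. Then
\[
\|P(x,y)-F(t)\|_\infty\le\eta.
\]

\paragraph{The distance vector.}
Fix $i$, and let $m=u_i\cos(\pi t_i)+v_i\sin(\pi t_i)$. By \eqref{eq:drift} and \eqref{eq:room},
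\[
|w_i+\sigma g_i-m|\le2\sigma\sqrt n+2/R+2400k^4R^3\le3\sigma\sqrt n.
\]
So $w_i+\sigma g_i$ and $m$ differ by more than $\beta$ in at most $9\sigma^2n/\beta^2=\beta n$ coordinates. Together with (b), this shows that $x_i$ and $\sgn(m)$ differ in at most $3\beta n$ coordinates. Property (a) now gives $|\Delta_i(x,y)-t_i|\le4\beta=\eta$.\qed

\begin{thebibliography}{99}

\bibitem{BHHLT} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Borsuk--Ulam and replicable learning of large-margin halfspaces. arXiv preprint, March 2025.

\bibitem{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. \emph{FOCS}, 2023.

\bibitem{CBPV} M.~Chen, A.~Bastan, A.~Pavan, and N.~V.~Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532, 2026.

\bibitem{CCPV} M.~Chen, S.~Chakraborty, A.~Pavan, and N.~V.~Vinodchandran. Pseudodeterministic approximation of frequency moments requires linear space. arXiv:2612.17953, 2026.

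\bibitem{Dahiya} Dahiya, G\"o\"os, Harms, H.~Hatami, P.~Hatami, Lovett, and Yuan, 2026. Result as reported in~\cite{CCPV}, reference~9 there.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DPVV} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. \emph{NeurIPS}, 2023.

\bibitem{DKPR} S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton, and D.~Roweth. Hybrid Monte Carlo. \emph{Physics Letters B} 195, 1987.

\bibitem{GG} E.~Gat and S.~Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC report, 2011.

\bibitem{Goldreich} O.~Goldreich. Multi-pseudodeterministic algorithms. ECCC report, 2019.

\bibitem{GGMW} S.~Goldwasser, O.~Grossman, S.~Mohanty, and D.~P.~Woodruff. Pseudo-deterministic streaming. \emph{ITCS}, 2020. arXiv:1911.11368.

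\bibitem{GHRSSY} M.~G\"o\"os, N.~Harms, A.~Riazanov, A.~Sofronova, D.~Sokolov, and W.~Yuan. Pseudodeterministic communication complexity. \emph{STOC}, 2026. arXiv:2511.04794.

\bibitem{KNW} D.~M.~Kane, J.~Nelson, and D.~P.~Woodruff. An optimal algorithm for the distinct elements problem. \emph{PODS}, 2010.

\bibitem{Kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly} 104, 1997.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics} 55, 1986.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 2008.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{Watson} T.~Watson. Pseudodeterminism and $\mathsf{MA}\ne\mathsf{NP}^{\mathsf{BPP}}$ in communication complexity. arXiv:2608.26425, 2026.

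\end{thebibliography}
\end{document}
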